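# Minimizing Wire Length over All Floorplans in (m!)^{o(1)} Time for Sparse Netlists with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Tian and Wong showed how to minimize total wire length when the topology of a floorplan is given. To find the optimum over all topologies, the best worst-case method known to us repeats their computation more than $m!$ times for $m$ blocks. We show that this enumeration can be avoided when dimensions and net weights are polynomially bounded integers. For netlists with $O(m)$ pins and arbitrary rectangular blocks, we find a globally optimal placement deterministically in time $2^{O(m\sqrt{\log m}\log\log m)}=(m!)^{o(1)}$. On the integer grid, the same bound covers soft blocks and $O(m)$ two-dimensional cluster and net length constraints. For arbitrary netlists we obtain $(m!)^{o(1)}$ times a polynomial in the input size, provided $K\log 2D=o(m\log m)$. Here $K$ is the largest number of blocks that fit on an axis-parallel line, and $D$ is the longest block side. Reaching even $(m!)^{1-\varepsilon}$ under the weaker condition $K\log 2D\le m\log m$ would solve Max-$q$-SAT with an exponential saving independent of $q$. Our algorithms use the kind of fast summation that refuted the Exponential Time Hypothesis, and we include a proof of the form we need.

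## 1. Introduction

A floorplanner assigns non-overlapping positions to the blocks of a chip, and short wiring is one of its main goals. The task is usually split in two. A topology, such as a sequence pair [2], says for each pair of blocks which is left of or below the other. Coordinates are then computed for that topology.

The second half is well understood. The algorithm Min-wire of Tang, Tian and Wong [1] finds the minimum half-perimeter wire length for a given topology by min-cost flow. Such flows can now be computed in time almost linear, and even near-linear, in the size of the network [5, 6]. But the guarantee holds only within the given topology. For example, take three unit squares in a $3\times1$ frame, with center pins and nets $\{b_1,b_2\}$ and $\{b_2,b_3\}$. The order $b_1b_3b_2$ forces length 3, while $b_1b_2b_3$ gives 2.

Without a given topology the problem is NP-hard [2], and exact solvers use branch and bound [4]. The best worst-case bound we know is due to Silvanus and Vygen [3]. They show that $O(m!\,11.091^m/m^6)$ sequence pairs represent all placements, so that many calls to Min-wire suffice. They also show that every such complete set has $\Omega(m!\,6.828^m/m^4)$ members. Hence no better representation can bring enumeration below $m!$.

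In this paper we drop the hypothesis of a given topology and go far below that barrier. For polynomially bounded integer dimensions and weights we prove the following, where $K$ and $D$ are as in the abstract.

- With $O(m)$ pins, a global optimum can be found in time $2^{O(m\sqrt{\log m}\log\log m)}$ (Theorem 1).
- With any netlist, it can be found in time $m^{o(m)}$ times a polynomial in the input size, provided $K\log2D=o(m\log m)$ (Theorem 2).
- That condition cannot be relaxed to $K\log 2D\le m\log m$ without a new algorithm for Max-$q$-SAT (Theorem 3).

The tool behind the two algorithms is not ours. In 2026, OpenAI and Anthropic announced refutations of the Exponential Time Hypothesis [7], and [8] gives a counting version over commutative rings. Lemma 1 below is a result of this kind. We prove it in order to have an explicit statement for constraints with large scopes, and we claim no novelty for the statement or the proof.

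The resulting bound for CNF formulas does not by itself give our theorems. The usual switching-network encoding of a rearrangement of $m$ coordinates has $\Theta(m\log^2m)$ clauses. The bound of [8, Corollary 29] then gives $2^{O(m\log^{3/2}m)}$, which exceeds $m!$. Our contribution is a formulation of placement whose constraints read only $O(m\log m)$ bits in total. In Theorem 2 this holds even when the netlist is much longer than that.

Section 2 proves the summation lemma. Section 3 states the problem and solves it for sparse netlists. Section 4 treats additional constraints and arbitrary netlists, Section 5 gives the reduction from Max-$q$-SAT, and Section 6 concludes. Logarithms are binary.

## 2. Preliminary

A *factor system* consists of Boolean variables and *factors*. A factor reads a set of variables, called its *scope*, and returns a nonnegative integer of at most $\ell$ bits. It is given by its table. Every variable lies in some scope. The *value* of the system is the sum, over all assignments, of the product of all factors. Let $L$ bound the sum of the scope sizes, and let $B\ge2$ bound each scope size.

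**Lemma 1** (cf. [7, 8]). *Let $k\ge2$ be an integer with $2^kB\le L$ and $4^k\le L$. The value can be computed deterministically in time $2^{O(L\log k/\sqrt k)}\,\ell^{O(1)}$.*

*Proof.* **Step 1: a bipartite form.** Put $p=2^k$. Give each occurrence of a variable its own copy, and join the copies in a path of equality factors. Now each variable is read at most three times, and the scope sizes sum to at most $3L$. Distribute the factors among $p$ *groups*, always adding to the lightest group. Each group then reads at most $3L/p+B\le4L/p$ variables.

Next assign the variables, one at a time, to $p$ *classes*. A variable put in class $v$ adds one *wire* to the *bundle* $(u,v)$ for each group $u$ that reads it. Call a bundle full if it has $\lceil13L/p^2\rceil$ wires. A group has at most $4p/13<p/3$ full bundles. So we can always choose a class that adds no wire to a full bundle.

Pad every bundle to this size with wires forced to 0. Then add one parity wire, forced to make the number of ones in the bundle even. Each bundle now has $\gamma$ wires, and $\nu=p^2\gamma\le15L$.

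Let $F_u$ be the product of the factors of group $u$, set to zero if its bundles violate padding or parity. Let $G_v$ be 1 if the bundles of class $v$ have even parity and all their wires carrying the same variable agree, and 0 otherwise. The value is the sum of $\prod_uF_u\prod_vG_v$ over all wire assignments.

**Step 2: determinants.** Label the groups and the classes by $\{0,1\}^k$. A *type* is a pair $\tau=(d,i)$ with $d\in\{0,1\}^k$ and $1\le i\le\gamma$. Let $T$ be the set of types. A *port* is a pair $(u,\tau)$, and ports are ordered lexicographically. Wire $i$ of bundle $(u,v)$ joins port $(u,\tau)$ on the group side to port $(v,\tau)$ on the class side, where $\tau=(u\oplus v,i)$.

For a set $A$ of ports, let $A_u$ be its part at $u$, read as the set of wires equal to 1. For a matrix $R$ indexed by ports, define

$$Z(R)=\sum_{|A|=|A'|}\ \prod_uF_u(A_u)\prod_vG_v(A'_v)\ \det R[A,A'].\tag{1}$$

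Let $\Pi$ be the permutation matrix of the wires. In a nonzero term of $Z(\Pi)$, the minor is the sign of a permutation that moves intact blocks of even size. This sign is $+1$, so $Z(\Pi)$ is the value we want.

Let

$$M(f)=\frac12\begin{pmatrix}1+f&1-f\\1-f&1+f\end{pmatrix}.$$

Its eigenvalues are $1$ and $f$, and its eigenvectors do not depend on $f$. Also $M(1)$ is the identity and $M(-1)$ is the swap.

A *subproblem of order $r$* has the $\nu_r=2^r|T|$ ports $\{0,1\}^r\times T$ and the following data:

- integer tables $F_u,G_u$, each supported on sets of one fixed parity;
- a set $d_\tau\subseteq\{1,\dots,r\}$ and a rational $c_\tau$ for each type;
- distinct nonzero integers $f_1,\dots,f_r$.

It asks for $Z(R)$, where $R$ preserves types and acts on type $\tau$ as $c_\tau\bigotimes_{i=1}^rM_{\tau,i}$. Here $M_{\tau,i}=M(f_i)$ if $i\in d_\tau$, and $M_{\tau,i}$ is the identity otherwise.

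The matrix $\Pi$ has this form with $r=k$, $c_\tau=1$ and $d_\tau$ the support of $d$, except that all $f_i$ equal $-1$. So set $f_i=-(1+i\eta)$. Then $Z$ is a polynomial in $\eta$ of degree at most $k\nu$. We solve the subproblems for $\eta=1,\dots,k\nu+1$ and interpolate to $\eta=0$.

**Step 3: a curve of low degree.** A subproblem of order 0 has diagonal $R$ and is a sum of $2^{|T|}$ terms. For $r\ge1$, define $R(t)$ by replacing each $f_i$ with $tf_i$ and each $c_\tau$ with $c_\tau t^{-\lfloor|d_\tau|/2\rfloor}$. Thus $R(1)=R$.

The matrix $R(t)$ is diagonal in a basis independent of $t$. Its eigenvalue with index $(S,\tau)$, for $S\subseteq\{1,\dots,r\}$, is a constant times $t^{e(S,\tau)}$, where

$$e(S,\tau)=|S\cap d_\tau|-\lfloor|d_\tau|/2\rfloor .$$

By the Cauchy–Binet formula, every minor of $R(t)$ is a fixed linear combination of products of eigenvalues with *distinct* indices. Hence $Z(R(t))$ is a Laurent polynomial whose exponents lie in a known interval of length

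$$\sum_{S,\tau}|e(S,\tau)|\le\nu_r\,\frac{\sqrt r+1}2\le\nu_r\sqrt r .$$

The first inequality holds because $|S\cap d_\tau|$ has standard deviation at most $\sqrt r/2$ for uniform $S$.

Put $h=\lfloor\nu_r/\sqrt r\rfloor+1$, so that $rh>\nu_r\sqrt r$. By Hermite interpolation, $Z(R(1))$ can be computed from the first $h$ Taylor coefficients of $Z(R(t))$ at each of the $r$ distinct nonzero points $1/f_j$.

**Step 4: splitting.** Fix $j$. Write $R(t)=R'+R''$, where $R'$ keeps the entries between ports with equal coordinate $u_j$. Every entry of $R''$ is divisible by $1-tf_j$. The expansion of a minor of a sum gives

$$\det R(t)[A,A']=\sum_{\substack{I\subseteq A,\ J\subseteq A'\\|I|=|J|}}\sigma(I,C)\,\sigma(J,C')\,\det R''[I,J]\,\det R'[C,C'].$$

Here $C=A\setminus I$, $C'=A'\setminus J$, and $\sigma(I,C)=(-1)^{|\{(c,i)\in C\times I:\ c<i\}|}$. Terms with $|I|\ge h$ vanish to order $h$ at $1/f_j$, so we discard them.

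Substitute this into (1) and fix $I,J$. The sign $\sigma(I,C)$ is a product over the elements of $C$. We may therefore replace $F_u$ with the table

$$C_u\mapsto\sigma(I,C_u)\,F_u(I_u\cup C_u),$$

taken to be zero when $C_u$ meets $I$. We treat $G_u$ and $J$ in the same way. The new tables are again supported on fixed parities.

Now reorder the ports so that those with $u_j=0$ come first. The sign this introduces depends only on the parities of the $|C_u|$ and $|C'_u|$, so it is constant on the support. The matrix $R'$ becomes block diagonal. The contribution of $(I,J)$ is therefore

$$\pm\det R''[I,J]\cdot Z_0(t)\,Z_1(t).$$

For each positive integer $t$, the numbers $Z_0(t)$ and $Z_1(t)$ are answers to subproblems of order $r-1$. Their parameters are $tf_i$ for $i\ne j$, which are distinct and nonzero. The factor $(1+tf_j)/2$, for types with $j\in d_\tau$, is absorbed in $c_\tau$. Both $Z_0$ and $Z_1$ are Laurent polynomials with exponents in $[-r\nu_r,r\nu_r]$, so $2r\nu_r+1$ values determine each of them. This yields the required Taylor coefficients.

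**Step 5: time.** There are at most $(e\sqrt r)^{2\nu_r/\sqrt r}$ pairs $(I,J)$ with $|I|=|J|<h$. So a subproblem of order $r$ makes $2^{O(\nu_r\log(r+1)/\sqrt r)}L^{O(1)}$ recursive calls. Since $\nu_r=2^{r-k}\nu$, these exponents sum over $r$ to $O(L\log k/\sqrt k)$. The remaining factors $L^{O(k)}$ and $2^{O(|T|)}=2^{O(L/2^k)}$ are absorbed.

Each $f_i$, and the numerator and denominator of each $c_\tau$, has $(\log L)^{O(1)}$ bits throughout. Within one call, the terms summed over $(I,J)$ have a common denominator of polynomial length. Thus all numbers have $(L\ell)^{O(1)}$ bits. ∎

## 3. Problem and Solution

**Problem 1.** *We are given a frame $[0,W]\times[0,H]$, blocks $b_1,\dots,b_m$ of dimensions $w_i\times h_i$, and nets $N_1,\dots,N_n$ with positive weights $\lambda_i$. A pin is either a given point of a block, boundary included, or a fixed point of the frame. A block may have a rectangular range for its lower-left corner. All data are integers. Place the blocks in the frame and in their ranges, with disjoint interiors, so as to minimize*

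$$\sum_{i=1}^n\lambda_i\,\mathrm{len}(N_i),$$

*or report that no placement exists. Here $\mathrm{len}(N_i)$ is the half perimeter of the bounding box of the pins of $N_i$.*

No topology is given. Write $s$ for $m$ plus the total number of pins, $U=\max\{W,H,2\}$, and $\Lambda=\max_i\lambda_i$. Center pins become integral after doubling all lengths. If there is no frame, and there are no fixed pins or ranges, we may take $W=\sum w_i$ and $H=\sum h_i$, because closing an empty band lengthens no net.

It suffices to consider integer coordinates. Every placement obeys some sequence pair [2]. For one sequence pair the problem is a linear program with integral difference constraints [1], and so it has an integral optimum. We store each coordinate in a *word* of $\beta=\lceil\log(U+1)\rceil$ bits.

Testing all pairs of blocks for overlap would read $\Theta(m^2\beta)$ bits, which is too many for Lemma 1. We instead fill the white space with rectangles and compare corners. Counting corners is a classical device in tiling problems [10].

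A *filler* is a rectangle in the frame with integer corners, possibly of zero width or height. Given blocks and fillers, define two multisets:

- $C^+$ contains their lower-left and upper-right corners, and the upper-left and lower-right corners of the frame.
- $C^-$ contains their upper-left and lower-right corners, and the lower-left and upper-right corners of the frame.

**Lemma 2.** *Blocks at integer positions lie in the frame with disjoint interiors if and only if there are $3m+1$ fillers for which $C^+=C^-$.*

*Proof.* Let $\chi_{x,y}$ be the indicator of the quadrant $[x,\infty)\times[y,\infty)$. The indicator of $[x,x')\times[y,y')$ is

$$\chi_{x,y}+\chi_{x',y'}-\chi_{x',y}-\chi_{x,y'}.$$

Indicators of distinct quadrants are linearly independent. So $C^+=C^-$ holds exactly when the indicators of the blocks and fillers sum to that of the frame. All indicators are nonnegative, so this forces the blocks to be disjoint and inside the frame.

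Conversely, sweep a vertical line across a legal placement. Keep one gap, possibly of height zero, between each two consecutive blocks or frame sides on the line. Process block edges one at a time, taking right edges first in a tie. A left edge ends one gap and starts two. A right edge ends two gaps and starts one. In total $3m+1$ gaps occur, and the rectangles they sweep tile the white space. ∎

It remains to test the equality of two lists of $8m+4$ points. We use the three-stage rearrangeable network [11]. Let $r=\lceil\sqrt{8m+4}\rceil$. Pad both lists with copies of $(0,0)$, and write them in a fixed order as $r\times r$ arrays $E^0$ and $E^3$. Introduce two arrays $E^1,E^2$ of variable points, with three families of conditions:

1. Each row of $E^1$ is a rearrangement of the same row of $E^0$.
2. Each column of $E^2$ is a rearrangement of the same column of $E^1$.
3. Each row of $E^3$ is a rearrangement of the same row of $E^2$.

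These conditions clearly imply $C^+=C^-$. Conversely, suppose $C^+=C^-$, and match equal entries of $E^0$ and $E^3$. Joining the source row of each entry to its target row gives an $r$-regular bipartite multigraph. By König's theorem it has a proper edge coloring with $r$ colors. Routing each entry through the column named by its color gives suitable $E^1$ and $E^2$.

Each of these $3r$ conditions is a 0/1 factor reading $O(r)$ words. We add a 0/1 factor for each block, checking frame and range, and one for each filler, checking that it is a rectangle in the frame. We call all of this the *legality system*. It reads $O(m\beta)$ bits in total and $O(\sqrt m\,\beta)$ bits per factor.

For each net, order its pins and use four words for the bounding box of each prefix. One factor per pin checks that its box is the previous box extended by that pin. One last factor returns $z^{\lambda_i\mathrm{len}(N_i)}$, where $z=2^{L+1}$. Each of these factors reads $O(1)$ words.

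The value of the whole system is $\sum_cn_cz^c$, where $n_c$ counts the valid assignments of wire length $c$. Since $n_c\le2^L<z$, the position of the lowest nonzero digit in base $z$ is the minimum wire length. The value is zero exactly when no placement exists. The steps are collected below.

**Algorithm Global-wire**

1. Build the legality system.
2. Add the factors for the nets.
3. Compute the value by Lemma 1 and read off the minimum wire length.
4. Fix the coordinate bits one at a time, repeating step 3 to keep the minimum attainable.

**Theorem 1.** *Global-wire solves Problem 1, optimally over all topologies, in deterministic time*

$$2^{O(s\log U\,\log\log s/\sqrt{\log s})}\,\Lambda^{O(1)}.$$

*In particular, with $O(m)$ pins and $U,\Lambda\le m^{O(1)}$, the time is $2^{O(m\sqrt{\log m}\log\log m)}$.*

*Proof.* Correctness was shown above. We may assume $s\ge16$, padding with one-pin nets if necessary. For a suitable constant $c$, the bounds $L=cs\beta$ and $B=c\sqrt s\,\beta$ hold, including the unary factors used in step 4. Then $k=\lfloor\frac12\log s\rfloor$ satisfies the conditions of Lemma 1, and $\ell=O(L\Lambda U)$. The tables have at most $2^B$ entries each, and step 3 runs $O(m\beta)$ times. ∎

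## 4. Discussion of Capabilities

Any condition that depends on $O(1)$ words and can be tested in polynomial time costs just one more factor. So $O(s)$ such conditions leave the bound of Theorem 1 unchanged. In Sections 4.1–4.3, optimality is over placements with integer coordinates. This matters because conditions that couple $x$ and $y$ may destroy integrality.

### 4.1 Position Constraints and Rectilinear Blocks

Pre-placed and boundary blocks are special ranges. Alignment, abutment and a prescribed left-of or below relation each involve two blocks at a time. A rectilinear block is a set of rectangles with fixed relative offsets, and $m$ then counts the rectangles.

### 4.2 Cluster Placement and Bounded Net Delay

A two-dimensional cluster condition $|x_i-x_j|+|y_i-y_j|\le\delta$ reads four words. In [1] it is treated by a heuristic or by Lagrangian relaxation, whereas here it is enforced exactly. A bound on $\mathrm{len}(N_i)$, or on a delay that is a function of it, is checked by the last factor of the net.

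### 4.3 Soft Blocks and Composite Cost

A block may choose among $U^{O(1)}$ integer shapes or orientations, each with its own pin offsets. The choice takes $O(1)$ extra words, read together with the block's coordinates. A cost combining wire length with the area or half perimeter of the frame is minimized by trying all frames up to $W\times H$.

### 4.4 Arbitrary Netlists

With many more than $m$ pins, the net factors read too many bits. We avoid this by charging wire length to strips of the frame rather than to nets.

Let $D$ be the longest block side. Let $K$ be the largest size of a set of blocks with total width at most $W$ or total height at most $H$. In a legal placement, an axis-parallel line meets the interiors of at most $K$ blocks.

Let $p=2^k$. A *vertical skeleton* consists of integers $0=X_0\le X_1\le\dots\le X_p=W$ and one of the following specifications for each block $b_j$:

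- a strip $i$, meaning that $X_{i-1}\le x_j$ and $x_j+w_j\le X_i$;
- an exact coordinate $x_j$, with $x_j\le X_i<x_j+w_j$ for some $1\le i<p$.

Each strip may receive at most $m/p$ blocks, and at most $pK$ blocks may receive exact coordinates. The number of skeletons is therefore at most

$$(U+1)^p\,(2p)^m\,D^{\min\{m,\,pK\}}.\tag{2}$$

Every legal placement agrees with some skeleton. To see this, let $X_i$ be the $\lceil im/p\rceil$-th smallest left edge, for $1\le i<p$. The blocks with $x_j\le X_i<x_j+w_j$ all meet the line $x=X_i+\frac12$, so there are at most $K$ of them for each $i$. Every other block lies in a strip, and its left edge differs from $X_1,\dots,X_{p-1}$. By the choice of the $X_i$, each strip has at most $m/p$ such blocks.

Let $\mathrm{cl}_i(x)$ be the point of $[X_{i-1},X_i]$ nearest to $x$. For a net with pin abscissae $a_1,\dots,a_d$,

$$\max_ja_j-\min_ja_j=\sum_{i=1}^p\Big(\max_j\mathrm{cl}_i(a_j)-\min_j\mathrm{cl}_i(a_j)\Big).\tag{3}$$

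Given the skeleton, the $i$-th summand depends only on the blocks assigned to strip $i$. Indeed, any other pin either has a known abscissa, or lies in another strip and is sent to a known endpoint.

So one factor per strip accounts for all nets. It reads the $x$-coordinates of at most $m/p$ blocks and returns 0 if one of them leaves the strip. Otherwise it returns $z$ raised to the weighted sum, over all nets, of the $i$-th summand of (3). Exact coordinates are enforced by one factor each. Horizontal skeletons treat the $y$-direction in the same way.

**Theorem 2.** *Let $U,\Lambda\le m^{O(1)}$, let the netlist be arbitrary, and let $|\mathcal I|$ be the input size. For every integer $k$ with $2\le k\le\frac12\log m$, Problem 1 can be solved deterministically in time $2^{O(E)}|\mathcal I|^{O(1)}$, where*

$$E=mk+\frac{m\log m\,\log k}{\sqrt k}+\min\{m,2^kK\}\log2D .$$

*In particular:*

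*(a) If $K\log2D=o(m\log m)$, the time is $m^{o(m)}|\mathcal I|^{O(1)}$.*

*(b) If $D=O(1)$, or $K\le m^{1-\delta}$ for a fixed $\delta>0$, we can take $E=O\big(m(\log m\log\log m)^{2/3}\big)$.*

*Proof.* For each pair of a vertical and a horizontal skeleton, add their factors to the legality system and run steps 3 and 4 of Global-wire. By (3), this gives the best placement agreeing with the pair. Return the best of all these placements.

Since $p\le\sqrt m$, we can take $L=cm\beta$ and $B=L/p$ for a constant $c$. Also $\ell=|\mathcal I|^{O(1)}$. Lemma 1 and (2) give the bound.

For (a), write $K\log2D=\theta m\log m$ with $\theta\to0$. Taking $k=\lfloor\min\{\sqrt{\log m},\frac12\log(1/\theta)\}\rfloor$ makes every term of $E$ equal to $o(m\log m)$. For (b), take $k=\lceil(\log m\log\log m)^{2/3}\rceil$. ∎

Part (b) includes the quadratic assignment problem on a full rectangular grid with Manhattan distances and nonnegative, polynomially bounded integer flows.

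## 5. Limits for General Instances

We report no experiments, since the algorithms are of theoretical interest. We examine instead whether the condition in Theorem 2(a) is needed.

Max-$q$-SAT asks for an assignment to $N$ variables that satisfies as many clauses as possible. Clauses have at most $q$ literals, and there may be any number of distinct clauses. The problem can be solved in time $2^{(1-\delta_q)N}N^{O(1)}$, with $\delta_q>0$ depending on $q$ [9]. We know of no algorithm whose saving is independent of $q$.

**Theorem 3.** *Let $0<\varepsilon<1$. Suppose Problem 1 can be solved in time $m^{(1-\varepsilon)m}|\mathcal I|^{O(1)}$ whenever $U,\Lambda\le m^{O(1)}$ and $K\log2D\le m\log m$. Then for every fixed $q$, Max-$q$-SAT can be solved in time $2^{(1-\varepsilon/2+o(1))N}$.*

*Proof.* Put

$$c=\lceil2/\varepsilon\rceil,\qquad d=2^{\lfloor\log(N/\log N)\rfloor},\qquad R=\lceil N/(c\log d)\rceil,\qquad Q=d^c.$$

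Encode an assignment as numbers $\sigma_0,\dots,\sigma_{R-1}\in[0,Q)$, each with $c$ digits in base $d$. The number $\Phi(\sigma)$ of violated clauses is a sum of functions of at most $q$ of these numbers.

For each digit position $j$, we guess the multiset of the $R$ digits in that position. Similar guessing is used in [12]. There are at most $2^{c(R+d)}=2^{o(N)}$ guesses, and each determines $S=\sum_r\sigma_r$.

**Blocks.** The frame is $(c+2)Q\times R$, and every block has height 1.

- Each member $a$ of the $j$-th multiset gives a *digit block* of width $Q+ad^{j-1}$, with range $(j-1)Q\le x<jQ$.
- Each row $r$ has a *reader* of width $Q$, with $y=r$ and $x=cQ+\xi_r$, where $0\le\xi_r<Q$.

The $R$ digit blocks of position $j$ all cover the column $[jQ-1,jQ]$. So each row contains exactly one of them, and the digit blocks in row $r$ spell a number $\sigma_r$. They lie left of the reader, which forces $\xi_r\ge\sigma_r$. For any such distribution over the rows, pushing all blocks left is legal and gives $\xi=\sigma$.

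**Nets.** An *$x$-probe* is a net with fixed pins $(0,0)$ and $(t,H)$ and some block pins. Its length is $H$ plus the maximum of $t$ and the abscissae of those pins. A *$y$-probe* is defined symmetrically. We use three families of probes.

*(i) For any integer functions $\Psi_r$, $y$-probes can realize $\sum_r\Psi_r(\sigma_r)$ up to an additive constant.*

This sum is an integer combination of products $\prod_{j=1}^c[y_{u_j}=r]$, where $u_j$ is a digit block of position $j$ and brackets denote indicators. For integers $y$ and $v$ we have

$$[y=r]=[y\le r]-[y+1\le r],\qquad[v\le r]=\max\{r+1,v\}-\max\{r,v\}.$$

So the sum is a signed combination of the functions $\max\{t,y_{u_1}+e_1,\dots,y_{u_c}+e_c\}$, with $e\in\{0,1\}^c$ and $0\le t\le R$. Each of these is a probe length up to a constant. The total of all these probes is the same in every placement, because the digit blocks of each position occupy each row once. Adding one large constant to all their weights therefore makes the weights positive and changes the total only by a constant.

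*(ii) On $\Omega=\{\xi:\sum_r\xi_r=S\}$, $x$-probes can realize $\Phi(\xi)-\sum_r\Psi_r(\xi_r)$ for suitable $\Psi_r$.*

For a tuple $\rho$ of $l$ rows, repetitions allowed, and $a\in\{0,\dots,Q-1\}^l$, let

$$g_{\rho,a}=\max\{0,\ \xi_{\rho_1}-a_1,\dots,\xi_{\rho_l}-a_l\},\qquad J_{\rho,a}=\prod_{i=1}^l[\xi_{\rho_i}\le a_i].$$

Up to a constant, $g_{\rho,a}$ is the length of the probe with $t=(c+1)Q$ and pins at offsets $Q-a_i$ on the readers $\rho_i$.

We show by induction on $l$ that any sum $\Phi$ of integer functions of at most $l$ coordinates equals, on $\Omega$, a nonnegative integer combination of the $g$'s plus functions of one coordinate. This is trivial for $l=1$. For $l\ge2$, write $\equiv$ for equality on $\Omega$ up to a sum of integer functions of fewer than $l$ coordinates. Let $A=\{0,\dots,Q-2\}^l$.

The $J_{\rho,a}$ span all integer functions of the coordinates in $\rho$. Both $J_{\rho,a}$ and $g_{\rho,a}$ are $\equiv0$ when some $a_i=Q-1$. Hence, for some integers $\kappa_{\rho,a}$,

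$$\Phi\equiv-\sum_\rho\sum_{a\in A}\kappa_{\rho,a}J_{\rho,a}.$$

On $\Omega$ we also have

$$\sum_\rho\sum_{a\in A}(1+a_1)J_{\rho,a}=\big(R(Q-1)-S\big)^{l-1}\sum_r\sum_{i=\xi_r}^{Q-2}(1+i)\equiv0.$$

So we may add $2(1+a_1)\max|\kappa|$ to every $\kappa_{\rho,a}$. After this, $\kappa_{\rho,a}\ge\kappa_{\rho,a-\mathbf 1}$ for all $a\in A$, where $\kappa$ is zero outside $A$. Since $g_{\rho,a}-g_{\rho,a+\mathbf 1}=1-J_{\rho,a}$ for $a\in A$,

$$\Phi\equiv\sum_\rho\sum_{a\in A}(\kappa_{\rho,a}-\kappa_{\rho,a-\mathbf 1})\,g_{\rho,a}.$$

These coefficients are nonnegative. The induction hypothesis applies to the remainder, which proves (ii).

*(iii) Heavy probes force $\xi=\sigma$.* Give each reader a probe with $t=0$, of weight exceeding the largest possible weighted length of families (i) and (ii). Then an optimal placement minimizes $\sum_r\xi_r$, so $\xi=\sigma$.

**Conclusion.** Use the functions $\Psi_r$ from (ii) in (i). When $\xi=\sigma$, the wire length is $\Phi(\sigma)$ plus a constant. So an optimal placement encodes a best assignment with the guessed multisets.

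For fixed $c$ and $q$, the construction takes polynomial time and all its numbers are polynomially bounded. There are $m=(c+1)R$ blocks, so $m\log m\le(1+1/c+o(1))N$. For large $N$ we have $K=R$ and $2D\le4Q\le m^{c+1}$, so $K\log2D\le m\log m$. Finally, $(1-\varepsilon)(1+1/c)\le1-\varepsilon/2$. ∎

## 6. Concluding Remarks

The optimality guarantee of [1] holds for one topology. For polynomially bounded integer data, we have extended it to all topologies in $(m!)^{o(1)}$ time, up to a polynomial in the input size. This applies when the netlist has $O(m)$ pins or when $K\log2D=o(m\log m)$. Every method that enumerates a complete set of topologies needs more than $m!$ steps for large $m$.

When the topology is given, min-cost flow remains the right tool, and we do not speed it up. Two questions remain open: whether the bound on the dimensions can be removed, and whether $2^{O(m)}$ time is possible for sparse netlists.
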